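# Spatial Induction Heads by Interpolation: A Short Proof of In-Context Learning for Cellular Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazemian, Xu, Thickstun and Dean (2026) proved that a two-layer transformer, of width independent of the grid volume and the horizon, can infer the rule of a cellular automaton from one flattened trajectory. Their circuit approximates the Bayes predictor for stochastic rules and predicts deterministic rules exactly. Most of their proof concerns the first layer, where a single head must collect a scattered neighborhood and an MLP must take it apart again. We give a short, elementary proof of the full theorem. One interpolating polynomial lets the head assign weight $4^{-(i+mx)}$ to the $i$-th of $m$ neighbors when its state is $x$. The exponent identifies both the neighbor and its state, so fixed thresholds recover the neighborhood without reference to the query's position. One bound on the softmax ratio then handles the second layer. The proof covers both of the original architectures and uses no Fourier analysis, concentration inequality or gated decoder. It also lowers the single-head bound on the positional width from $m^3+O(md\log m)$ to $m^2+3m+4$, in every spatial dimension $d$.

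## 1 Introduction

An *induction head* predicts a token by finding earlier occurrences of the present context and reporting what followed them (Elhage et al., 2021; Olsson et al., 2022). For a Markov chain, that context is the last few tokens. For a cellular automaton written out row by row, it is a set of tokens whose distances from the query change at the boundaries of the grid.

Kazemian et al. (2026), henceforth KXTD, showed that two layers still suffice. Their *spatial induction head* first gathers each token's neighborhood and then matches it against earlier ones. The gather uses either one head per offset, or one shared head followed by an MLP. Their main theorem (KXTD, Theorem 9, which rests on the constructions of their Theorem 7) bounds the prediction error of either circuit.

The shared head is the difficult case. KXTD locate the neighbors with a sparse Fourier kernel, found by a probabilistic argument. The head sends different neighbors to different coordinates, but the assignment of neighbors to coordinates varies with the query. Their MLP therefore consults a stored address for each offset, gates its hidden units accordingly, and cancels the softmax denominator against a reference coordinate. Can the head's output instead be made to explain itself?

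It can. Interpolation lets us prescribe each neighbor's logit, and not merely rank the neighbors first. The size of a coordinate can then reveal which neighbor wrote to it, as well as that neighbor's state.

**Contributions.** We prove the theorem from the definitions, including the existence of both gathers.

- **Addressing by Interpolation:** One polynomial of degree $2m$ selects any $m$ keys and sets their logits (Lemma 5).
- **Decoding by Magnitude:** A single integer encodes offset and state together, and the MLP reads it with fixed thresholds (Theorem 7(II)). This is the main new step.
- **Matching in One Estimate:** A lower bound on each output probability gives the stochastic guarantee, and a comparison of two numerators gives the deterministic one (Theorem 9).

## 2 Related work

**Transformers for cellular automata.** The task, the theorem and the matching head are due to KXTD, and we know of no other proof of their result. We keep their dedicated-heads construction in essence. It rests on the fact that shifts rotate sinusoidal embeddings (Vaswani et al., 2017). From their shared head we keep three ideas: coloring the grid, placing the state in the attention weight, and rounding with pairs of ReLUs. Our Layer-2 estimate condenses their coordinatewise comparison with the Bayes predictor. Gray (2026) also routes neighbors with separate heads, for a fixed one-dimensional rule.

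**Induction heads for Markov chains.** Edelman et al. (2024) study induction heads as estimators of transition probabilities. Rajaraman et al. (2024) and Ekbote et al. (2025) use geometric attention weights to pack a contiguous context into one vector, and compare such vectors after normalization. We also use geometric weights, but our exponent includes the state and we unpack the context. D'Angelo et al. (2026) show that an initial token can supply Dirichlet pseudocounts, as the prior token does here.

**Sparse attention and sinks.** Selecting $m$ points with a squared polynomial is the classical proof that cyclic polytopes are neighborly (Gale, 1963). Sanford et al. (2023) use these polytopes to average over a sparse set of keys at a width independent of the sequence length. Zucchet et al. (2026) use them to represent sparse output distributions. Lemma 5 is this argument with an interpolating term added. A key with zero logit and zero value, which adds $1$ to the softmax denominator, appears in Miller (2023) and Xiao et al. (2024).

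## 3 The task and the model

We recall the setting of KXTD: the automata (§3.1), their serialization (§3.2), the transformer (§3.3) and the predictor it should compute (§3.4). Write $[n]=\{0,\dots,n-1\}$, and let $e(\cdot)$ denote a one-hot vector.

### 3.1 Cellular automata

**Definition 1 (Cellular automaton).** Let $\mathcal G=\mathbb Z_{W_1}\times\dots\times\mathbb Z_{W_d}$, with all $W_j\ge2$, and let $V,T\ge2$. Fix $k\ge1$ distinct offsets $\delta_1,\dots,\delta_k\in\mathcal G$. A trajectory assigns a state $x_{t,z}\in[V]$ to each cell $(t,z)\in[T]\times\mathcal G$. For $t\ge1$, the *parent configuration* of $(t,z)$ is
$$P_{t,z}=(x_{t-1,z+\delta_1},\dots,x_{t-1,z+\delta_k}).$$
The initial states are independent and uniform. Given the earlier steps, the states at step $t$ are independent, with laws $f(\cdot\mid P_{t,z})$. A *stochastic* rule $f$ has its rows drawn independently from $\mathrm{Dir}(\alpha,\dots,\alpha)$, where $\alpha>0$. A *deterministic* rule has point masses as rows.

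### 3.2 Serialization and routing

The cells are listed step by step in row-major order, with a separator after each innermost row. These *ordinary* tokens occupy positions $1,2,\dots$. An auxiliary token $\star$ may be placed at position $0$, and $N$ denotes the total number of tokens. The last separator comes after every prediction, so we ignore it from now on.

Let $\hat u=(0,\dots,0,1)$. Each ordinary position $n$ has an *address* $(t_n,z_n)$. A cell has its own coordinates as its address, and a separator followed by the cell $(t,z)$ has address $(t,z-\hat u)$. Thus, whenever a cell follows position $n$, that cell is $(t_n,z_n+\hat u)$. Call $n$ *active* if $t_n\ge1$.

**Definition 2 (Routing set).** Let $\mathcal U=\{\delta_h,\ \delta_h+\hat u:1\le h\le k\}$ and $m=|\mathcal U|$. Extend the list of offsets so that $\mathcal U=\{\delta_1,\dots,\delta_m\}$. The *routing cells* of an active position $n$ are $(t_n-1,z_n+\delta_i)$ for $1\le i\le m$.

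An active position $n$ is a cell of step $t_n$ or the separator just before one. Its routing cells therefore precede it.

### 3.3 The transformer

The model has two causal softmax attention layers with residual connections. A head's logit is bilinear in the residual vectors at the query $n$ and the key $j\le n$, and its value is linear in the latter. Layer 1 may end with an MLP having one hidden layer of $d_{\mathrm{MLP}}$ ReLUs. The residual vector at $n$ consists of:

- a constant $1$, and indicators $\mathrm{sep}_n$ and $\mathrm{star}_n$ of the separators and of $\star$;
- a state block $b_n\in\mathbb R^V$, equal to $e(x_{t_n,z_n})$ at a cell and $0$ elsewhere;
- a freely chosen vector $p_n\in\mathbb R^{d_p}$ that depends only on $n$ and includes the coordinate $\mathrm{init}_n=\mathbf 1[t_n=0]$, with $p_\star=0$;
- pattern blocks $B_{n,\delta}\in\mathbb R^V$ for $\delta\in\mathcal U$, an output block in $\mathbb R^V$, and possibly scratch coordinates, all initially zero.

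The width $d_{\mathrm{model}}$ is thus $(m+2)V+d_p+3$ plus the number of scratch coordinates.

### 3.4 Queries and the Bayes target

A *query* is an active position $n$, either a cell or a separator, that is followed by a cell. Its configuration is $c=P_{t_n,z_n+\hat u}$. A *match* is an active cell at a position $j\le n$ with parent configuration $c$. Let $n_c$ count the matches, and let $n_{c,y}$ count those in state $y$. The query is *resolvable* if $n_c\ge1$.

**Proposition 3 (Bayes predictor).** *For a stochastic rule, the law of the next state given the tokens up to a query is*
$$\widehat P_\alpha(y\mid c)=\frac{n_{c,y}+\alpha}{n_c+V\alpha}.$$

This is Dirichlet conjugacy; see Appendix A.

## 4 Spatial induction heads: construction and guarantees

### 4.1 The gather

**Definition 4 (Gather).** Let $0\le\varepsilon<1$. Layer 1 is a *gather with error $\varepsilon$* if it writes only to the pattern blocks and the scratch coordinates, and the following hold on every trajectory.

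1. Every pattern block is nonnegative with sum at most $1$, and the blocks at $\star$ are zero.
2. At every active $n$ and for every $\delta\in\mathcal U$, coordinate $x_{t_n-1,z_n+\delta}$ of $B_{n,\delta}$ is at least $1-\varepsilon$.

These are the properties that KXTD pass from their first layer to their second.

### 4.2 Two constructions of the gather

The shared head needs two elementary facts, proved in Appendix B.

**Lemma 5 (Addressing).** *Let $j_1,\dots,j_m\in\{1,\dots,N\}$ be distinct, let $\lambda_1,\dots,\lambda_m\in\mathbb R$, and let $\Lambda>0$. Some polynomial $g$ of degree at most $2m$ has $g(j_i)=\lambda_i$ for all $i$, and $g(j)\le-\Lambda$ for every other $j\in\{1,\dots,N\}$.*

The value $g(j)$ is the inner product of the coefficients of $g$ with $(1,j,\dots,j^{2m})$. Hence $4m+2$ positional coordinates let every query address its own $m$ keys.

**Lemma 6 (Coloring).** *Call $\chi:\mathcal G\to[M]$ admissible if it is injective on every translate of $\mathcal U$. An admissible coloring exists with $M=m^2-m+1$.*

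**Theorem 7 (Spatial gathers).** *Layer 1 can be built in either of two ways.*

**(I) Dedicated heads.** *For every $\varepsilon\in(0,1)$, with or without $\star$, there is a gather with error $\varepsilon$ that has $m$ heads, no MLP, and*
$$d_p=2d+3,\qquad d_{\mathrm{model}}=(m+2)V+2d+6.$$

**(II) Shared head.** *Let $\star$ be present. For every admissible coloring with $M$ colors, there is a gather with error $0$ that has one head, an MLP, and*
$$d_p=4m+M+3,\qquad d_{\mathrm{MLP}}=2(V-1)mM+1,\qquad d_{\mathrm{model}}=(m+2)V+d_p+M+3.$$
*In particular, $d_p\le m^2+3m+4$ and $d_{\mathrm{MLP}}\le2(V-1)m^3+1$ suffice for every grid and horizon.*

The widths in (I) are those of KXTD. For (II), their bounds are $d_p\le O(md\log m)+m(M-1)+M+4$ and $d_{\mathrm{MLP}}\le2(V-1)mM+M+2$.

**Proof sketch.** In (I), each head rotates the query's sinusoidal embedding onto that of one routing cell. In (II), the $i$-th routing cell, in state $x$, has *level* $\ell=i+mx$ and gets unnormalized weight $4^{-\ell}$. Its color sends this weight to a coordinate that no other routing cell uses. The token $\star$ has weight $1$ and keeps the softmax denominator in $[1,2]$, so the levels stay separated after normalization. The MLP tests which levels occur, and level $i+mv$ occurs exactly when the $i$-th cell has state $v$. Appendix C gives the full proof.

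*Example.* Elementary cellular automata have $V=2$ and $m=4$. The states $(1,0,0,1)$ give the levels $(5,2,3,8)$. The unordered set $\{2,3,5,8\}$ already determines all four states, so the decoder need not know which coordinate holds which level.

### 4.3 Matching and prediction

**Definition 8 (Matching head).** Given a gather with error $\varepsilon$ and a scale $\beta>0$, put
$$\Delta=\beta\bigl(1-(2k+2)\varepsilon\bigr),\qquad \eta=2k\beta\varepsilon,\qquad a=\beta k-\eta.$$
Fix $\Gamma\ge\eta+\Delta$ and $\sigma\in\mathbb R$. Layer 2 is a single head with logit
$$S(n,j)=\beta\sum_{h=1}^k\langle B_{n,\delta_h+\hat u},B_{j,\delta_h}\rangle-\Gamma(\mathrm{sep}_j+\mathrm{init}_j)+\sigma\,\mathrm{star}_j$$
and value $b_j+(\mathrm{sep}_j+\mathrm{star}_j)\mathbf 1/V$. Every value is a probability vector, and hence so is the output $q$.

**Theorem 9 (End-to-end spatial induction).** *Let Layer 1 be any gather with error $\varepsilon$, such as either construction of Theorem 7, and let Layer 2 be the matching head.*

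**(i) Stochastic rules.** *Let $\kappa\in(0,1]$ and $N\ge V\alpha$, and include $\star$ with $\sigma=a+\log(V\alpha)$. At every query for which*
$$\Delta\ge\log\frac{4N}{(n_c+V\alpha)\kappa}\qquad\text{and}\qquad\varepsilon\le\frac{\kappa}{16k\Delta},$$
*the output satisfies $D_{\mathrm{KL}}\bigl(\widehat P_\alpha(\cdot\mid c)\,\|\,q\bigr)\le\kappa/2$.*

**(ii) Deterministic rules.** *Let $\varepsilon<1/(2k+2)$, and let $\sigma\le a-\Delta$ if $\star$ is present. At every resolvable query for which*
$$\Delta>\log\frac{N-n_c}{n_c},$$
*the correct next state is the unique maximizer of $q$, and hence of $\operatorname{softmax}(q)$.*

This is slightly stronger than the statement in KXTD, which has $\kappa$ in place of $\kappa/2$ in (i) and an extra factor $2\sqrt2$ inside the logarithm in (ii).

**Proof sketch.** Relative to $e^a$, each match has weight between $1$ and $e^\eta$, and every other ordinary key has weight at most $e^{-\Delta}$. Both parts follow by inserting these bounds into the softmax. Appendix D gives the full proof and the parameters for the next statement.

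**Corollary 10 (One circuit for all queries).** *For either architecture and either part of Theorem 9, one finite choice of weights, at the widths of Theorem 7, achieves the conclusion at every resolvable query of every trajectory.*

## 5 Conclusion

The proof becomes short once the attention weight names the offset as well as the state. The table lists what this choice and the direct softmax estimate replace.

| Step | KXTD | This paper |
|---|---|---|
| Select $m$ keys | Fourier realization, box kernels, random characters, Bernstein's inequality, temporal kernel | One polynomial |
| Identify offsets | Stored color addresses and gated hidden units | Read from the level |
| Handle the denominator | Cancellation against a reference coordinate | It lies in $[1,2]$ |
| Bound stray attention | Separator gate and color-class sizes | At most $N$ small terms |
| Bound the divergence | Separate dispersion and leakage estimates | One ratio |

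Our shared head uses different weights from that of KXTD. Its positional score is not translation invariant, its table has entries of order $N^{2m}$ or more, and its MLP has gains of order $4^{(V-1)m}$. The original theorem requires neither invariance nor bounded weights. We do not reprove the auxiliary result of KXTD on sparse invariant kernels, which the argument no longer needs, and we make no claim about which weights training finds.

## Appendix A: The Bayes predictor

**Proof of Proposition 3.** The prefix ending at a query contains the whole initial step and the parents of each of its later cells. Given $f$, its probability is therefore
$$V^{-|\mathcal G|}\prod_{c',y}f(y\mid c')^{n_{c',y}},$$
where $n_{c',y}$ counts its cells with parent configuration $c'$ and state $y$. Multiplying by the prior shows that the row $f(\cdot\mid c)$ has posterior $\mathrm{Dir}\bigl((\alpha+n_{c,y})_y\bigr)$. The next state is drawn from this row, whose posterior mean is $\widehat P_\alpha(\cdot\mid c)$. ∎

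## Appendix B: Addressing and coloring

**Proof of Lemma 5.** Let $h$ be the polynomial of degree less than $m$ with $h(j_i)=\lambda_i$ for all $i$. Put $C=\Lambda+\max_{1\le j\le N}|h(j)|$ and
$$g(j)=h(j)-C\prod_{i=1}^m(j-j_i)^2.$$
The product is $0$ at each $j_i$ and at least $1$ at every other integer. ∎

**Proof of Lemma 6.** Color the points of $\mathcal G$ one at a time. The color of $z$ need only differ from the colors of the points $z+\delta-\delta'$, for distinct $\delta,\delta'\in\mathcal U$. There are at most $m(m-1)$ such points, so a color is always free. ∎

## Appendix C: Layer 1, the gather constructions

### C.1 Construction I: one head per offset

**Proof of Theorem 7(I).** Define
$$\phi(t,z)=\bigl(e^{2\pi\mathrm it/T},e^{2\pi\mathrm iz_1/W_1},\dots,e^{2\pi\mathrm iz_d/W_d}\bigr)\in\mathbb C^{d+1}\cong\mathbb R^{2d+2}.$$
This map is injective on $[T]\times\mathcal G$ and has constant squared norm $d+1$. Let $\phi_n=\phi(t_n,z_n)$ at ordinary positions, let $\phi_\star=0$, and take $p_n=(\phi_n,\mathrm{init}_n)$. This gives the stated widths.

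Let $R_\delta$ be coordinatewise multiplication by $\phi(-1,\delta)$, a linear map with $R_\delta\phi_n=\phi(t_n-1,z_n+\delta)$. Head $\delta$ has logit
$$\Lambda\bigl(\langle R_\delta\phi_n,\phi_j\rangle-\mathrm{sep}_j\bigr),$$
with the real inner product, and writes its average of the values $b_j$ to $B_{n,\delta}$. Each $b_j$ is one-hot or zero, and $\star$ sees only itself. So condition 1 of Definition 4 holds.

Let $n$ be active. The expression in parentheses equals $d+1$ at the cell $(t_n-1,z_n+\delta)$. It is strictly smaller at every other cell by Cauchy–Schwarz, at most $d$ at a separator, and $0$ at $\star$. Let $\gamma>0$ be the least of these gaps over the finitely many $n$, $j$ and $\delta$; it does not depend on the trajectory. The other keys receive total attention at most $Ne^{-\Lambda\gamma}$. Taking $\Lambda=\gamma^{-1}\log(N/\varepsilon)$ gives condition 2. ∎

### C.2 Construction II: one head and fixed thresholds

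**Proof of Theorem 7(II).** Let $\chi$ be the coloring, and put $L=(V-1)m$ and $\Lambda=L+2+\log_4N$.

**1. Set the attention weights.** For active $n$, let $j_1,\dots,j_m$ be the positions of its routing cells, in the order of Definition 2. Let $g_n$ be the polynomial of Lemma 5 with $g_n(j_i)=-i$. An inactive ordinary position has no routing cells, and there we take $g_n\equiv-\Lambda$.

At an ordinary position $n$, the vector $p_n$ stores:

- the $2m+1$ coefficients of $g_n$;
- the $2m+1$ powers $1,n,\dots,n^{2m}$;
- a color vector in $\mathbb R^M$, equal to $e(\chi(z_n))$ at a cell and $0$ at a separator;
- the indicator $\mathrm{init}_n$.

Thus $d_p=4m+M+3$. Write $x_j=\sum_v v\,b_j[v]$, a nonnegative linear function of $b_j$ that equals the state at a cell. The head's logit is
$$(\log4)\bigl(\langle\text{coefficients in }p_n,\ \text{powers in }p_j\rangle-m\,x_j\bigr),$$
which is bilinear because the query has a constant coordinate. Its value is the key's color vector, and its output $A\in\mathbb R^M$ goes to $M$ scratch coordinates.

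Fix an ordinary $n$. Each ordinary key $j\le n$ has unnormalized weight $4^{g_n(j)-mx_j}$. In particular, the $i$-th routing cell has weight $4^{-\ell_i}$, where
$$\ell_i=i+mx_{j_i}.$$
Since $1\le i\le m$, the level $\ell_i$ determines both $i$ and $x_{j_i}$, so the levels are distinct positive integers. The other ordinary keys have total weight $r\le N4^{-\Lambda}=4^{-L-2}$. The key $\star$ has $p_\star=0$ and $b_\star=0$, hence weight $1$ and value $0$. The softmax denominator therefore satisfies
$$1\le Z=1+\sum_i4^{-\ell_i}+r\le1+\tfrac13+\tfrac1{16}<2.$$

**2. Count the levels.** Fix a color $s$ and an integer $1\le\ell\le L$. By admissibility, at most one routing cell has color $s$. If there is one and its level is at most $\ell$, then
$$4^\ell A_s\ge1/Z\ge\tfrac12.$$
In every other case,
$$4^\ell A_s\le4^\ell\bigl(4^{-\ell-1}+r\bigr)\le\tfrac14+\tfrac1{16}<\tfrac13.$$
The function $H(y)=\operatorname{ReLU}(6y-2)-\operatorname{ReLU}(6y-3)$ equals $0$ for $y\le\frac13$ and $1$ for $y\ge\frac12$. Hence
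$$C_\ell:=\sum_{s\in[M]}H(4^\ell A_s)=\#\{i:\ell_i\le\ell\}.$$
With $C_0=0$, the difference $C_\ell-C_{\ell-1}$ is the indicator that level $\ell$ occurs.

**3. Read off the states.** For $1\le i\le m$, let the MLP write
$$B_{n,\delta_i}[v]=C_{i+mv}-C_{i+mv-1}\qquad(0\le v\le V-2),$$
$$B_{n,\delta_i}[V-1]=\operatorname{ReLU}(1-\mathrm{star}_n)-\sum_{v\le V-2}B_{n,\delta_i}[v].$$
Here $i+mv\le L$, so every output is a linear combination of the same $2LM+1$ hidden units.

At an active position, level $i+mv$ occurs exactly when $x_{j_i}=v$, so $B_{n,\delta_i}=e(x_{j_i})$. At an inactive ordinary position no level occurs, so every block is $e(V-1)$. The token $\star$ sees only itself, so there $A=0$ and every block is zero. Definition 4 therefore holds with $\varepsilon=0$. The final bounds follow from Lemma 6. ∎

## Appendix D: Layer 2 and the end-to-end guarantee

### D.1 End-to-end spatial induction

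**Proof of Theorem 9.** In (i), $n_c+V\alpha\le2N$ gives $\Delta\ge\log2$. In (ii), the bound on $\varepsilon$ gives $\Delta>0$. So $\Gamma>0$ in both cases.

**Attention weights.** Any two pattern blocks $B,B'$ have $\langle B,B'\rangle\le1$. Suppose also that $B[y]\ge1-\varepsilon$ and $B'[y']\ge1-\varepsilon$. Then
$$\langle B,B'\rangle\ge(1-\varepsilon)^2\ge1-2\varepsilon\qquad\text{if }y=y',$$
$$\langle B,B'\rangle\le B'[y]+\sum_{v\ne y}B[v]\le2\varepsilon\qquad\text{if }y\ne y'.$$
Fix a query $n$ and sum over the $k$ pairs of blocks in $S(n,j)$.

- A match has logit between $\beta k(1-2\varepsilon)=a$ and $\beta k=a+\eta$.
- Any other active cell has logit at most $\beta(k-1+2\varepsilon)=a-\Delta$.
- A separator or an initial cell has logit at most $\beta k-\Gamma\le a-\Delta$.

Put $w_j=e^{S(n,j)-a}$ and $Z=\sum_{j\le n}w_j$. Then $1\le w_j\le e^\eta$ at matches, and $w_j\le e^{-\Delta}$ at all other ordinary keys.

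**Part (i).** The token $\star$ has weight $V\alpha$ and value $\mathbf 1/V$. All values are nonnegative, so for every state $y$,
$$q(y)\ \ge\ \frac{n_{c,y}+\alpha}{e^\eta(n_c+V\alpha)+Ne^{-\Delta}}\ \ge\ \frac{\widehat P_\alpha(y\mid c)}{e^\eta+\kappa/4}.$$
The second inequality is the hypothesis on $\Delta$. The hypothesis on $\varepsilon$ gives
$$(2k+2)\varepsilon\le4k\varepsilon\le\frac1{4\log2}<\frac12.$$
Hence $\beta\le2\Delta$ and $\eta\le4k\Delta\varepsilon\le\kappa/4$. It follows that
$$\frac{\widehat P_\alpha(y\mid c)}{q(y)}\le e^{\kappa/4}\Bigl(1+\frac\kappa4\Bigr)\le e^{\kappa/2}.$$
Taking logarithms and averaging over $y\sim\widehat P_\alpha(\cdot\mid c)$ proves (i).

**Part (ii).** Every match carries the correct state $y^*$. There are at most $N-n_c$ other keys, including $\star$, and each has weight at most $e^{-\Delta}$. So for $y\ne y^*$,
$$Zq(y)\le(N-n_c)e^{-\Delta}<n_c\le Zq(y^*).\qquad∎$$

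### D.2 Choosing the parameters

**Proof of Corollary 10.** For (i), take
$$\Delta=\log\frac{4N}{V\alpha\kappa},\qquad\varepsilon=\frac{\kappa}{16k\Delta},\qquad\beta=\frac{\Delta}{1-(2k+2)\varepsilon},\qquad\sigma=a+\log(V\alpha).$$
Since $\Delta\ge\log4$, we have $(2k+2)\varepsilon<\frac12$ and so $\beta>0$. For (ii), take $\varepsilon=1/(4k+4)$, $\beta=2\log N$ and $\sigma=a-\Delta$, so that $\Delta=\log N$. In both cases set $\Gamma=\eta+\Delta$.

Theorem 7 supplies a gather with error $\varepsilon$ in either architecture, because a gather with error $0$ also has error $\varepsilon$. These choices do not depend on the trajectory, and they meet the hypotheses of Theorem 9 for every $n_c\ge1$. ∎
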